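# Depth-Free Minimax Inference in Tree Graphical Models via Kernel Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of inference in a nonparametric tree graphical model whose edges are each learned from their own sample of $m$ pairs. The guarantee of Song, Gretton and Guestrin for kernel belief propagation decays as $m^{-1/10}$ and grows exponentially with the depth of the tree. Under their smoothness condition, imposed on each edge, we show that a hidden path can be learned at the rate $m^{-1/2}$ uniformly over lengths up to $e^{cm}$, with no mixing assumption. For fixed evidence this yields the optimal rate $m^{-1/4}$, with a factor that involves only the root, the leaves and the branch points. For evidence drawn from the model, on every tree of bounded degree with $\ell$ observed leaves and at most $e^{cm}$ nodes, the minimax error is of order $\min\{1,(\ell^2/m)^{1/3}\}$. Neither the restriction on size nor the restriction on degree can be dropped.

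## 1 Introduction

Graphical models allow a prediction about one variable to draw on measurements of distant ones. When the variables are continuous or structured, the relations between neighbors seldom have a known parametric form, and must be learned. On a tree, each edge can be learned from a separate data set, so the evidence and the target need never have been observed together. Every learned edge is inexact, however, and the errors accumulate as messages travel.

Song et al. (2010) introduced kernel belief propagation for this setting, with messages in a reproducing kernel Hilbert space (RKHS). Their Theorem 3 bounds the relative error of the belief by

$$O_p\Big((\lambda^{1/2}+\lambda^{-2}m^{-1/2})\sum_i R_0^{h_i}\Big),\tag{1}$$

where $\lambda$ is a regularization parameter, $h_i$ is the depth of node $i$, and $R_0$ is defined through norms of messages. The best $\lambda$ gives $m^{-1/10}$. If $R_0>1$, the bound is informative only up to depth $O(\log m)$.

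In this paper we construct estimators for which depth has no effect on the rate until it is exponential in $m$. On a tree of bounded degree with $n$ nodes and $\ell$ observed leaves, $O(\ell^2/\varepsilon^3+\log n)$ pairs per edge suffice to estimate the posterior embedding to average error $\varepsilon$, and both terms are needed. We also give a counterpart of (1) for fixed evidence, with the optimal exponent $1/4$. Densities may vanish, edges may be deterministic, and no decay of the kernel eigenvalues is assumed.

## 2 Inference on trees

We first describe the model and the quantities to be estimated, and then review the known guarantees.

### 2.1 Tree models and their skeletons

Consider a known tree with $n\ge2$ nodes and an unobserved root $r$. After pruning, we may assume that the observed nodes are exactly the childless ones. They form a set $\mathcal L$ of size $\ell$. Node $s$ carries a variable $X_s$ with law $P_s$. Edge $(s,t)$ has the density ratio $\rho_{st}=dP_{st}/d(P_s\otimes P_t)$, and the joint law is $\prod\rho_{st}\prod P_s$. Given evidence $x_{\mathcal L}=y$ and a feature map $\varphi$, the belief is

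$$B(y)=\int\varphi(x_r)\prod_{(s,t)}\rho_{st}(x_s,x_t)\prod_{s\notin\mathcal L}P_s(dx_s).$$

Let $Z(y)$ be the same integral with $1$ in place of $\varphi$. The posterior embedding is $\beta(y)=B(y)/Z(y)=\mathbb E[\varphi(X_r)\mid X_{\mathcal L}=y]$.

The *skeleton* $\mathcal S$ consists of the root, the leaves, and the nodes with at least two children, so $|\mathcal S|\le2\ell$. It is itself a tree. We write $\pi(v)$ for the parent of $v$ in $\mathcal S$, $b_v$ for its depth in $\mathcal S$, and $\rho_v$ for the density ratio of $(X_{\pi(v)},X_v)$. Integrating out the other nodes gives

$$B(y)=\int\varphi(x_r)\prod_{v\in\mathcal S\setminus r}\rho_v(x_{\pi(v)},x_v)\prod_{v\in\mathcal S\setminus\mathcal L}P_v(dx_v).\tag{2}$$

The data are $m$ i.i.d. pairs from each $P_{st}$, independent across edges, as in the retrieval experiments of Song et al. (2010). In particular, we have no samples of $(X_{\pi(v)},X_v)$ unless these nodes are neighbors.

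### 2.2 Belief propagation with learned edges

Kernel belief propagation has been extended to loopy graphs (Song et al., 2011) and to latent trees with finite hidden states (Song et al., 2014). Later statistical analysis has mostly concerned a single conditioning step (Grünewälder et al., 2012; Fukumizu et al., 2013; Singh et al., 2019). Li et al. (2022) obtain the optimal rates for one conditional embedding. At the smoothness used here these are $m^{-1/6}$ in Hilbert–Schmidt norm and $m^{-1/3}$ in $L^2$. Inserting such rates into the proof of (1) leaves the factors $R_0^{h_i}$ in place. Even a perfectly stable edge-by-edge argument would add one bias term per edge.

Guarantees for the entire joint law (Liu et al., 2011; Györfi et al., 2021; Bhattacharyya et al., 2021) necessarily depend polynomially on $n$. Bresler & Karzand (2020) and Boix-Adserà et al. (2021) show that $O(\log n)$ samples suffice for prediction from a few variables, even when the tree is unknown. Their variables are binary and are all observed jointly. In reinforcement learning, Ren et al. (2021) and Zhang et al. (2024) obtain nearly horizon-free bounds for time-homogeneous models of finite dimension. Here each edge has its own infinite-dimensional transition.

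Our main idea is to make the error at an edge proportional to the amount by which the message changes across that edge. We prove that these changes have a bounded sum along any path.

## 3 Hilbert space assumptions

Let $\mathcal F$ be an RKHS on a separable metric space, with continuous feature map $\varphi$ and kernel $k(x,x)\le1$. Put $\Phi(x,x')=\varphi(x)\otimes\varphi(x')$. Throughout, we assume that every edge satisfies

$$\rho_{st}=\int\Phi\,G_{st}\,d(P_s\otimes P_t),\qquad\|G_{st}\|_{L^2(P_s\otimes P_t)}\le A.\tag{3}$$

This is the condition of Theorem 2 of Song et al. (2010). They represent the ratio by $\mathcal C_{tt}^{-1}\mathcal C_{ts}\mathcal C_{ss}^{-1}$, in terms of uncentered covariance operators, and require $\mathcal C_{tt}^{-3/2}\mathcal C_{ts}\mathcal C_{ss}^{-3/2}$ to be Hilbert–Schmidt. If $\rho_{st}$ has coefficients $\rho_{ij}$ in the Mercer bases, with eigenvalues $\nu_i$ and $\nu_j'$, the squared Hilbert–Schmidt norm is $\sum\rho_{ij}^2/(\nu_i\nu'_j)^2$. This is the least possible $\|G_{st}\|^2$. Their constant $R_0$ involves the likelihood function of every edge, and we likewise impose (3) on every edge. We do not treat internal edges that satisfy only the weaker condition of their Theorem 1.

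By (3), $\rho=\rho_{st}$ belongs to $\mathcal F\otimes\mathcal F$, and

$$\|\rho\|\le A,\qquad|\langle\rho,F\rangle|\le A\|F\|_{L^2(P_s\otimes P_t)}\quad(F\in\mathcal F\otimes\mathcal F).\tag{4}$$

We restrict each variable, including the evidence, to the support of its law. By continuity, $0\le\rho\le A$ there, and $\rho$ integrates to one in either argument. The same holds for each $\rho_v$, and necessarily $A\ge1$.

We split each edge sample into a fixed number of batches, and every step of our estimators uses fresh batches. Batches also provide samples from $P_s$ and $P_s\otimes P_t$. In the upper bounds we let $m$ denote the batch size, which affects only constants.

**Table 1: Notation**

| symbol | meaning |
|---|---|
| $C,c$ | positive constants depending only on $A$ |
| $\hat P_s$ | empirical law of a fresh batch from $P_s$ |
| $[f]$ | $f$ clipped to $[0,A]$ |
| $\omega(\psi)$ | $\int\psi\,d\omega$ |
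| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_p$ | Hilbert norm, $L^p$ norm under the relevant marginals |

## 4 Conditional embeddings

We now give two results on which the inference procedure rests. The first concerns one edge, and the second a path of edges. All proofs are in the supplement.

### 4.1 Learning an edge

Fix an edge with ratio $\rho$, and let $\nu=P_s\otimes P_t$. For fixed evidence we use the kernel least-squares ratio estimator of Kanamori et al. (2012),

$$\hat\rho_\lambda=(\hat\Sigma+\lambda I)^{-1}\hat\mu.\tag{5}$$

Here $\hat\mu$ averages $\Phi$ over a batch from $P_{st}$, and $\hat\Sigma$ averages $\Phi\otimes\Phi$ over a batch from $\nu$.

When $\ell$ messages are combined, small values of $\rho$ must be estimated more accurately than large ones. With $\tau=1/\ell$, define

$$\chi(a,b)=\frac{(a-b)^2}{a+b+2\tau},\qquad\mathcal D(f,f')=\int\chi(f,f')\,d\nu.$$

To control $\mathcal D$, we turn ratio estimation into classification (Gutmann & Hyvärinen, 2010), after adding an independent component to the edge (see also Xu, 2026). We generate $m$ independent examples. With probabilities proportional to $1,\tau,1$, an example is a draw from $P_{st}$ labeled 1, a draw from $\nu$ labeled 1, or a draw from $\nu$ labeled 0. The label at $z$ is then 1 with probability $q(\rho(z))$, where $q(a)=(a+\tau)/(1+a+\tau)$.

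Next draw $z_1',\dots,z'_m$ from $\nu$, set $F_\theta=m^{-1/2}\sum_j\theta_j\Phi(z'_j)$, and give $\theta$ the prior $\Pi=N(0,(\ell m)^{-1/3}I_m)$. In the model with label probability $q([F_\theta])$, let $\hat q_i$ be the posterior mean of this function after $i-1$ examples. The estimator is the progressive mixture (Barron, 1987; Yang & Barron, 1999)

$$\check\rho=q^{-1}\Big(\frac1m\sum_{i=1}^m\hat q_i\Big),\tag{6}$$

which takes values in $[0,A]$.

**Theorem 1** *(a) If $\lambda=m^{-1/2}$, then $\sup_z\mathbb E|\hat\rho_\lambda(z)-\rho(z)|\le Cm^{-1/4}$.*

*(b) If $\lambda=(32A)^{-2}$, then $\|\hat\rho_\lambda-\rho\|\le1/16$ with probability at least $1-Ce^{-cm}$.*

*(c) If $\ell^2\le m$, then $\mathbb E\,\mathcal D(\check\rho,\rho)\le C(\ell/m^2)^{1/3}$.*

### 4.2 Learning a path

Let $X_0,\dots,X_L$ be a path. For paths, we write $\rho_t$ for the ratio of $(X_t,X_{t+1})$. We wish to estimate $\Gamma(a,b)=\mathbb E[a(X_0)b(X_L)]$ for bounded functions $a$ and $b$.

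A *pilot* first divides the domain of each node into a constant number of cells, records their empirical frequencies $\tilde P_t(D)$, and marks some cells as *heavy*. To each value $y$ of $X_{t+1}$ it assigns a heavy cell $\kappa_t(y)$ at node $t$, depending only on the cell of $y$. The pilot is *good* if, at all nodes and for all heavy $D$,

$$P_t(D)\ge p,\qquad\Big|\frac1{\tilde P_t(D)}-\frac1{P_t(D)}\Big|\le\frac14,\qquad\rho_t(x,y)\ge\frac14\ \text{ whenever }x\in\kappa_t(y).\tag{7}$$

Here $p>0$ depends only on $A$. The construction is given in the supplement.

Finer information is carried by a one-pass conditional embedding, which is a dual form of averaged least-mean-squares (Dieuleveut & Bach, 2016). Given $u\in\mathcal F$, a batch $(x_i,y_i)$ from the edge, and a step size $\gamma\le1/2$, put $u_0=0$ and

$$w_i=\gamma u_{i-1}(x_i),\qquad u_i=u_{i-1}+\frac um-w_i\varphi(x_i),\qquad T_tu=\sum_{i=1}^mw_i\delta_{y_i}.\tag{8}$$

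A message is a pair $(f_t,\omega_t)$, where $f_t$ is constant on cells and $\omega_t$ is a signed measure. It represents the measure $f_tP_t+\omega_t$, even though $P_t$ is unknown. We start from $f_0=0$ and $\omega_0=a\hat P_0$, and update by

$$\begin{aligned}f_{t+1}(y)&=f_t(D)+\frac{\omega_t(D)}{\tilde P_t(D)},\qquad D=\kappa_t(y),\\ \omega_{t+1}&=T_t\big(\omega_t(\varphi)\big)+\frac1m\sum_{i=1}^m\big(f_t(x_i)-f_{t+1}(y_i)\big)\delta_{y_i}.\end{aligned}\tag{9}$$

The output is $\hat\Gamma(a,b)=\hat P_L(f_Lb)+\omega_L(b)$.

The step function acts as a control variate, as in doubly robust estimation (Jiang & Li, 2016), but it is refreshed from the residual at every node. If $\omega_t=0$ and $f_t(X_t)=f_{t+1}(X_{t+1})$ almost surely, the update introduces neither bias nor noise.

**Theorem 2** *There is a step size $\gamma$, depending only on $A$, with the following property. On an event determined by the pilot and of probability at least $1-C(L+1)e^{-cm}$, all bounded measurable $a,b$ satisfy*

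$$\mathbb E\big[(\hat\Gamma(a,b)-\Gamma(a,b))^2\mid\text{pilot}\big]\le\frac{C\|a\|_\infty^2\|b\|_\infty^2}{m}.$$

## 5 BP on the skeleton

We now combine these estimators. If $\pi(v)$ and $v$ are neighbors, $\hat\rho_v$ is the clipped edge estimate. Otherwise, let $X_0,\dots,X_L$ be the variables strictly between them, and let $\rho',\rho''$ be the ratios of the first and last edges. Since $\rho_v(x,z)=\Gamma(\rho'(x,\cdot),\rho''(\cdot,z))$, we set

$$\hat\rho_v(x,z)=\big[\hat\Gamma\big(\hat\rho'(x,\cdot),\hat\rho''(\cdot,z)\big)\big],\tag{10}$$

where $\hat\rho'$ and $\hat\rho''$ are clipped edge estimates.

**Algorithm:** The two estimators are computed as follows.

1. For the belief, form the $\hat\rho_v$ using (5) with $\lambda=m^{-1/2}$. Evaluate (2) by sum-product, with $\hat\rho_v$ and $\hat P_v$ in place of $\rho_v$ and $P_v$. Call the result $\hat B(y)$.
2. For the posterior, form the $\hat\rho_v$ using (6). Let $\hat N_v(x)$ be the average of $\hat\rho_v(x,\cdot)$ over a further batch from $P_v$, and put $\hat p_v(x,z)=\hat\rho_v(x,z)/\max\{\hat N_v(x),1/2\}$. Evaluate (2) and its normalizer with $\hat p_v$ and $\hat P_v$. Call their quotient $\hat\beta(y)$, with $0/0=0$.

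The sums over $\hat P_v$ resemble particle BP (Ihler & McAllester, 2009), with training points as particles. For fixed $A$, computing $\hat B$ takes time linear in $n$ and polynomial in $m$. Computing $\hat\beta$ requires the posterior means in (6), for which we claim no running time.

**Sample complexity:** We begin with the loss used in (1). Let $Z_v$ be the density of the evidence below $v$ with respect to the product of its marginals, evaluated at $y$. Thus $Z_v=1$ at a leaf and $Z_r=Z(y)$. The constant

$$R=2\max_{v\in\mathcal S\setminus\mathcal L}\frac{\prod_{w:\pi(w)=v}(AZ_w)}{Z_v}$$

measures the conflict between branches that meet at a node.

**Theorem 3** *For every tree and all evidence with $Z(y)>0$,*

$$\mathbb E\min\Big\{1,\frac{\|\hat B(y)-B(y)\|}{\|B(y)\|}\Big\}\le Cm^{-1/4}\sum_{v\in\mathcal S}R^{b_v}+Cne^{-cm}.$$

For any fixed model, this improves the rate in (1) from $m^{-1/10}$ to $m^{-1/4}$. Our $R$ is not the same constant as $R_0$. Given the skeleton and $A$, it depends only on the law of the evidence. On a chain of any length the sum equals $1+2A$.

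When the evidence is drawn from the model, independently of the data, no such constant is needed. This is our main result.

**Theorem 4** *For every tree of maximum degree at most $d$,*

$$\mathbb E\|\hat\beta(X_{\mathcal L})-\beta(X_{\mathcal L})\|\le C_d\Big(\frac{\ell^2}{m}\Big)^{1/3}+Cne^{-cm},$$

*where $C_d$ depends only on $A$ and $d$.*

## 6 Lower bounds

We call the left side of Theorem 4 the *average risk*. The minimax risks below are over all estimators and all models on the given tree that satisfy (3).

**Theorem 5** *Let $A\ge64$. There is one kernel with $0\le k\le1$ for which (a)–(c) hold.*

*(a) On every tree, the minimax average risk is at least $c\min\{1,(\ell^2/m)^{1/3}\}$.*

*(b) On every chain, the minimax value of the risk in Theorem 3 is at least $cm^{-1/4}$ at a fixed $y$.*

*(c) On a chain with $n$ nodes, the minimax average risk is at least $c\min\{1,n2^{-m}\}$.*

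*(d) For every large $\ell$, there is a kernel with $0\le k\le1$ for which the minimax average risk on the star with $\ell$ leaves is at least $1/8$ whenever $m\le\exp(c(\ell/\log\ell)^{1/3})$.*

For this first kernel, Theorems 4 and 5(a) determine the minimax risk up to constants on each tree of bounded degree with $\log n\le c'm$, where $c'$ depends only on $A$. By (c), the permitted size is optimal up to the value of $c'$. By (d), no bound polynomial in $\ell$ holds for arbitrary degrees. A particular kernel with fast eigenvalue decay may allow faster rates.

## 7 Conclusion

We have shown that the sample complexity of nonparametric inference on a tree of bounded degree is governed by the number of observed leaves, while hidden nodes enter only through an additive logarithm. The gain comes from storing the persistent part of a message exactly and estimating only its changes. Our results concern new estimators, and do not improve the analysis of the original ridge updates. The pilot has $\exp(O(A^2\log 2A))$ cells, so the constants are large. Reducing them, and attaining Theorem 4 with a fast algorithm, remain open.

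## References

Barron, A. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*.

Bhattacharyya, A., Gayen, S., Price, E., & Vinodchandran, N. V. (2021). Near-optimal learning of tree-structured distributions by Chow-Liu. In *STOC*.

Boix-Adserà, E., Bresler, G., & Koehler, F. (2021). Chow-Liu++: Optimal prediction-centric learning of tree Ising models. In *FOCS*.

Bresler, G., & Karzand, M. (2020). Learning a tree-structured Ising model in order to make predictions. *Ann. Statist.*, 48.

Chazelle, B. (2011). The total s-energy of a multiagent system. *SIAM J. Control Optim.*, 49.

Daskalakis, C., & Pan, Q. (2017). Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. In *COLT*.

Dieuleveut, A., & Bach, F. (2016). Nonparametric stochastic approximation with large step-sizes. *Ann. Statist.*, 44.

Fukumizu, K., Song, L., & Gretton, A. (2013). Kernel Bayes' rule. *JMLR*, 14.

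Grünewälder, S., Lever, G., Baldassarre, L., Patterson, S., Gretton, A., & Pontil, M. (2012). Conditional mean embeddings as regressors. In *ICML*.

Gutmann, M., & Hyvärinen, A. (2010). Noise-contrastive estimation. In *AISTATS*.

Györfi, L., Kontorovich, A., & Weiss, R. (2021). Tree density estimation. arXiv:2111.11971.

Hendrickx, J., & Tsitsiklis, J. (2013). Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Automat. Control*, 58.

Ihler, A., & McAllester, D. (2009). Particle belief propagation. In *AISTATS*.

Jiang, N., & Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. In *ICML*.

Kanamori, T., Suzuki, T., & Sugiyama, M. (2012). Statistical analysis of kernel-based least-squares density-ratio estimation. *Machine Learning*, 86.

Li, Z., Meunier, D., Mollenhauer, M., & Gretton, A. (2022). Optimal rates for regularized conditional mean embedding learning. In *NeurIPS*.

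Liu, H., Xu, M., Gu, H., Gupta, A., Lafferty, J., & Wasserman, L. (2011). Forest density estimation. *JMLR*, 12.

Ren, T., Li, J., Dai, B., Du, S., & Sanghavi, S. (2021). Nearly horizon-free offline reinforcement learning. In *NeurIPS*.

Seeger, M., Kakade, S., & Foster, D. (2008). Information consistency of nonparametric Gaussian process methods. *IEEE Trans. Inform. Theory*, 54.

Singh, R., Sahani, M., & Gretton, A. (2019). Kernel instrumental variable regression. In *NeurIPS*.

Song, L., Gretton, A., & Guestrin, C. (2010). Nonparametric tree graphical models via kernel embeddings. In *AISTATS*.

Song, L., Gretton, A., Bickson, D., Low, Y., & Guestrin, C. (2011). Kernel belief propagation. In *AISTATS*.

Song, L., Liu, H., Parikh, A., & Xing, E. (2014). Nonparametric latent tree graphical models. arXiv:1401.3940.

Sonin, I. (1996). The asymptotic behaviour of a general finite nonhomogeneous Markov chain. *IMS Lecture Notes*, 30, 337–346.

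Xu, A. (2026). A Doeblin-anchored contrastive chart for learning Markov transition kernels. arXiv:2606.02232.

Yang, Y., & Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27.

Zhang, Z., Lee, J., Chen, Y., & Du, S. (2024). Horizon-free regret for linear Markov decision processes. arXiv:2403.10738.

---

# Supplement

## A Preliminary results

On a path, define

$$K_tg(y)=\mathbb E[g(X_t)\mid X_{t+1}=y],\qquad V_t(g)=\mathbb E|g(X_t)-K_tg(X_{t+1})|.$$

The first lemma says that messages have bounded variation. It has finite-state relatives in the theory of nonhomogeneous chains and consensus systems (Sonin, 1996; Chazelle, 2011; Hendrickx & Tsitsiklis, 2013). Zhang et al. (2024) use a variation bound for value functions to a similar end.

**Lemma 1** *If $g_{t+1}=K_tg_t+e_t$ for $j\le t<L$, then*

$$\sum_{t=j}^{L-1}V_t(g_t)\le6A^2\Big(\|g_j\|_1+\sum_t\|e_t\|_1\Big).$$

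**Proof** The recursion is linear and each $V_t$ is a seminorm, so it suffices to treat $e_t=0$. Append an independent variable $X_{L+1}$ and continue the recursion. All integrals below are against marginals. Put

$$\mathcal G_t=\iint|g_t(x)-g_t(x')|,\qquad o_t(x,x')=\Big(\int\min\{\rho_t(x,y),\rho_t(x',y)\}P_{t+1}(dy)\Big)^2.$$

Then $0\le o_t\le1$. Since $\min\{a,b\}\ge ab/A$ on $[0,A]^2$, Jensen's inequality gives $\int o_t(x,x')P_t(dx')\ge A^{-2}$.

Fix $y,y'$, and let

$$J=\rho_t(x,y)\rho_t(x',y'),\qquad J_0=\min\{\rho_t(x,y),\rho_t(x',y)\}\min\{\rho_t(x,y'),\rho_t(x',y')\}.$$

We have $J_0\le J$, and $J_0$ is symmetric in $x,x'$. Hence $g_{t+1}(y)-g_{t+1}(y')=\iint(g_t(x)-g_t(x'))(J-J_0)$. Taking absolute values and integrating over $y,y'$ yields

$$\iint|g_t(x)-g_t(x')|\,o_t(x,x')\le\mathcal G_t-\mathcal G_{t+1}.\tag{11}$$

Next define

$$F(y,y')=\mathbb E\big[|g_t(X_t)-g_{t+1}(y')|\ \big|\ X_{t+1}=y\big]-|g_{t+1}(y)-g_{t+1}(y')|.$$

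By Jensen's inequality, $F\ge0$ and $\iint F\le\mathcal G_t-\mathcal G_{t+1}$. The triangle inequality gives $F(y,y')\ge F(y,y)-2|g_{t+1}(y)-g_{t+1}(y')|$, and $\int F(y,y)=V_t(g_t)$. Using (11) at $t+1$,

$$\mathcal G_t-\mathcal G_{t+1}\ge\iint Fo_{t+1}\ge A^{-2}V_t(g_t)-2(\mathcal G_{t+1}-\mathcal G_{t+2}).$$

Sum over $t$ and use $\mathcal G_j\le2\|g_j\|_1$. ∎

The second lemma describes (8). Let $W_t(u)=\mathbb E\sum_iw_i^2$, which is a quadratic form in $u$.

**Lemma 2** *Let $\epsilon=A/\sqrt{\gamma m}$.*

*(a) The mean of $T_tu$ has $P_{t+1}$-density $\langle u,\rho_t(\cdot,y)\rangle+e(y)$, where $\|e\|_\infty\le\epsilon\|u\|$.*

*(b) For bounded Hilbert-valued $\psi$, the variance of $(T_tu)(\psi)$ is at most $(1+A)^2\|\psi\|_\infty^2W_t(u)$.*

*(c) $W_t(u)\le2\gamma\|u\|^2$. If $u=\int\varphi h\,dP_t$, then also $W_t(u)\le2\|h\|_2^2/m$.*

**Proof** Let $\mathcal C=\mathcal C_{tt}$ and $W=W_t(u)$. The mean of $u_i$ is $\bar u_i=m^{-1}\sum_{j<i}(I-\gamma\mathcal C)^ju$. For $0<x\le1$ we have $\sum_{j<i}(1-\gamma x)^j\le\min\{m,1/(\gamma x)\}$. Therefore

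$$\|\bar u_i\|_2^2=\langle\bar u_i,\mathcal C\bar u_i\rangle\le\frac{\|u\|^2}{\gamma m}.\tag{12}$$

If $u=\int\varphi h\,dP_t$, then $u=\mathcal C^{1/2}u'$ with $\|u'\|\le\|h\|_2$, and so $\|\bar u_i\|_2^2\le\|h\|_2^2/(\gamma m)^2$.

The fluctuation $\tilde u_i=u_i-\bar u_i$ equals $(I-\gamma\mathcal C)\tilde u_{i-1}$ minus the conditionally centered version of $w_i\varphi(x_i)$. Thus

$$\mathbb E\|\tilde u_i\|^2\le\mathbb E\|\tilde u_{i-1}\|^2-\gamma\mathbb E\|\tilde u_{i-1}\|_2^2+\mathbb Ew_i^2.$$

Summing gives $\mathbb E\|\tilde u_m\|^2+\gamma\sum_i\mathbb E\|\tilde u_{i-1}\|_2^2\le W$. Consequently

$$W=\gamma^2\sum_i\big(\|\bar u_{i-1}\|_2^2+\mathbb E\|\tilde u_{i-1}\|_2^2\big)\le\gamma^2\sum_i\|\bar u_{i-1}\|_2^2+\gamma W,$$

which proves (c).

Define $\Lambda v=\int\psi(y)\langle v,\rho_t(\cdot,y)\rangle P_{t+1}(dy)$. This operator has norm at most $A\|\psi\|_\infty$, and $\Lambda\varphi(x_i)=\mathbb E[\psi(y_i)\mid x_i]$. Since $\sum_iw_i\varphi(x_i)=u-u_m$,

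$$(T_tu)(\psi)=\Lambda(u-\bar u_m)-\Lambda\tilde u_m+\sum_iw_i\big(\psi(y_i)-\Lambda\varphi(x_i)\big).$$

The last sum is a martingale with second moment at most $\|\psi\|_\infty^2W$, which gives (b). Part (a) holds with $e(y)=-\langle\bar u_m,\rho_t(\cdot,y)\rangle$, by (4) and (12). ∎

The third lemma is a variant of Hellinger subadditivity (Daskalakis & Pan, 2017) that tolerates the offset $\tau=1/\ell$.

**Lemma 3** *For $v\in\mathcal S\setminus r$, let $p_v\ge0$ satisfy $\int p_v(x,z)P_v(dz)\le1$ for all $x$. Put $\mathcal D_v=\mathcal D(p_v,\rho_v)$, $\delta_v=1-\iint p_v$, and $S=\sum_v(\mathcal D_v+\delta_v)$. Then*

$$\int\Big|\prod_vp_v-\prod_v\rho_v\Big|\prod_{v\in\mathcal S}dP_v\le C\sqrt S.$$

**Proof** Let $\zeta_v=p_v/\rho_v-1$, viewed as a random variable under the true model. Since $\prod p_v$ has mass at most one, the left side is at most $2\mathbb E(1-\prod(1+\zeta_v))_+$.

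Let $\Omega_v=\{\rho_v\ge\tau,\ |\zeta_v|\le1/2\}$, $\alpha_v=\zeta_v1_{\Omega_v}$, and $\alpha'_v=\zeta_v-\alpha_v$. On $\Omega_v$ we have $p_v+\rho_v+2\tau\le5\rho_v$, so $\mathbb E\alpha_v^2\le5\mathcal D_v$.

Off $\Omega_v$, write $\Delta=|p_v-\rho_v|$ and $\chi=\chi(p_v,\rho_v)$. There $\rho_v\le\tau+2\Delta$, so $\Delta^2\le(5\Delta+4\tau)\chi$ and $\Delta\le5\chi+2\sqrt{\tau\chi}$. Hence

$$\mathbb E|\alpha_v'|\le r_v:=\iint_{\Omega_v^c}|p_v-\rho_v|\le5\mathcal D_v+2\sqrt{\tau\mathcal D_v}.$$

As $\tau|\mathcal S|\le2$, we obtain $\sum r_v\le5S+2\sqrt{2S}$.

Reveal the skeleton variables with parents first. The conditional mean of $\alpha_v$ is $\int1_{\Omega_v}(p_v-\rho_v)\,dP_v$, whose $L^1$ norm is at most $\delta_v+r_v$. The centered terms are orthogonal, so $\mathbb E|\sum\alpha_v|\le\sqrt{5S}+\sum(\delta_v+r_v)$.

Finally, $1+\zeta_v=(1+\alpha_v)(1+\alpha_v')$ and $1+\alpha_v\ge e^{\alpha_v-\alpha_v^2}$. Since $(1-ab)_+\le(1-a)_++(1-b)_+$ for $a,b\ge0$,

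$$\Big(1-\prod(1+\zeta_v)\Big)_+\le\Big|\sum\alpha_v\Big|+\sum\alpha_v^2+\sum|\alpha_v'|.$$

This gives the bound $C(S+\sqrt S)$. The claim follows because the integral is at most 2. ∎

## B Proof of Theorem 1

**Parts (a) and (b).** Let $\Sigma=\mathbb E\hat\Sigma$ and $\rho_\lambda=(\Sigma+\lambda I)^{-1}\Sigma\rho$. By (4), $\|\rho_\lambda\|\le A$ and

$$\|\rho_\lambda-\rho\|\le A\|\lambda\Sigma^{1/2}(\Sigma+\lambda I)^{-1}\|\le A\sqrt\lambda.$$

Moreover $\hat\rho_\lambda-\rho_\lambda=(\hat\Sigma+\lambda I)^{-1}\zeta$, where $\zeta=\hat\mu-(\hat\Sigma+\lambda I)\rho_\lambda$. Since $\mathbb E\hat\mu=\Sigma\rho$, the vector $\zeta$ is an average of $m$ independent centered vectors of norm at most $C$. Thus $\mathbb E\|\zeta\|^2\le C/m$, and McDiarmid's inequality for $\|\zeta\|$ gives (b).

For (a), put $v=(\Sigma+\lambda I)^{-1}\Phi(z)$, so that $\|v\|_{L^2(\nu)}^2\le1/\lambda$. Writing $\Phi(z)=(\hat\Sigma+\lambda I)v+(\Sigma-\hat\Sigma)v$ gives

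$$\hat\rho_\lambda(z)-\rho_\lambda(z)=\langle v,\zeta\rangle+\big\langle(\Sigma-\hat\Sigma)v,(\hat\Sigma+\lambda I)^{-1}\zeta\big\rangle.$$

Because $\rho$ and $\rho_\lambda$ are bounded by $A$, we have $\mathbb E\langle v,\zeta\rangle^2\le C/(m\lambda)$. Also $\mathbb E\|(\Sigma-\hat\Sigma)v\|^2\le1/(m\lambda)$ and $\mathbb E\|\zeta\|^2/\lambda^2\le C$. By Cauchy–Schwarz, the expected error is at most $A\sqrt\lambda+C/\sqrt{m\lambda}\le Cm^{-1/4}$.

**Part (c).** The unlabeled part of an example has $\nu$-density $(1+\rho+\tau)/(2+\tau)\in[1/2,A]$. The Bernoulli divergence satisfies $(\sqrt x-\sqrt{x'})^2\le\mathrm{kl}(x,x')\le(x-x')^2/(x'(1-x'))$. It follows that

$$c\,\chi(a,b)\le\mathrm{kl}(q(a),q(b))\le C\ell(a-b)^2\qquad(a,b\in[0,A]).\tag{13}$$

Condition on the $z'_j$. Let $\Lambda_\theta$ be the log-likelihood ratio of model $\theta$ to the truth on the $m$ examples $z_i$ and their labels. Convexity of $\mathrm{kl}$, the chain rule, and convexity of log-integral-exp give, in turn,

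$$\begin{aligned}cm\,\mathbb E\mathcal D(\check\rho,\rho)&\le\sum_i\mathbb E\,\mathrm{kl}\big(q(\rho(z_i)),\hat q_i(z_i)\big)\\&=-\mathbb E\log\int e^{\Lambda_\theta}d\Pi\ \le\ -\log\int e^{\mathbb E\Lambda_\theta}d\Pi.\end{aligned}$$

Set $\theta_j^*=G_{st}(z_j')/\sqrt m$. By (13), with $\alpha=C\ell m$,

$$-\mathbb E\Lambda_\theta\le\alpha\|F_{\theta^*}-\rho\|_2^2+\alpha\|F_{\theta-\theta^*}\|_2^2.$$

The map $\theta\mapsto F_\theta\in L^2(\nu)$ factors through $\mathcal F\otimes\mathcal F$ as a product of two operators of Hilbert–Schmidt norm at most one. Its singular values therefore satisfy $\sum\sigma_j\le1$.

We finish with a log-determinant bound, as in Seeger et al. (2008). Let $s=(\ell m)^{-1/6}$. Shifting by $\theta^*$ and using the symmetry of $\Pi$,

$$\int e^{-\alpha\|F_{\theta-\theta^*}\|_2^2}d\Pi\ge e^{-\|\theta^*\|^2/(2s^2)}\prod_j(1+2\alpha s^2\sigma_j^2)^{-1/2}\ge e^{-\|\theta^*\|^2/(2s^2)-s\sqrt\alpha},$$

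where the last step uses $\log(1+x)\le\sqrt x$. Now average over the $z_j'$. By (3), $\mathbb E\|\theta^*\|^2\le A^2$ and $\mathbb E\|F_{\theta^*}-\rho\|_2^2\le A^2/m$. Hence

$$m\,\mathbb E\mathcal D(\check\rho,\rho)\le C(\ell+s^{-2}+s\sqrt{\ell m})\le C(\ell m)^{1/3}.\qquad∎$$

## C Proof of Theorem 2

We construct the pilot, show that the expected update is stable, and then bound the noise. We may assume that $m$ exceeds a constant, since otherwise the event in the theorem can be taken to be empty.

**Part 1: the pilot.** Let $\delta=1/(128A)$. At each node, the empirical covariance $\hat{\mathcal C}$ has at most $\delta^{-2}$ eigenvalues above $\delta^2$. Choose a $\delta$-net of the unit ball in the span of the corresponding eigenvectors, with at most $N=(3/\delta)^{1/\delta^2}$ points. Place $x$ in the cell $D$ of the net point $z_D$ nearest to the projection of $\varphi(x)$.

Let $p=1/(6AN)$. Compute $\tilde P_t$ from a fresh batch, and call $D$ heavy if $\tilde P_t(D)\ge2p$. Let $\tilde\rho_t$ be the estimate in Theorem 1(b). For $y$ in the cell $D'$, let $\kappa_t(y)$ be a heavy cell $D$ maximizing the score $\langle\tilde\rho_t,z_D\otimes z_{D'}\rangle$.

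By Theorem 1(b) and the inequalities of McDiarmid and Hoeffding, the following bounds hold everywhere with probability at least $1-C(L+1)e^{-cm}$:

$$\|\hat{\mathcal C}-\mathcal C_{tt}\|\le\delta^2,\qquad|\tilde P_t(D)-P_t(D)|\le p^2/2,\qquad\|\tilde\rho_t-\rho_t\|\le1/16.$$

The first two properties in (7) follow at once. For $x\in D$ and $v=\varphi(x)-z_D$, we have $\langle v,\hat{\mathcal C}v\rangle\le2\delta^2$ and $\|v\|\le2$, so $\|v\|_2\le3\delta$. By (4), the score differs from $\rho_t(x,y)$ by at most $6A\delta+1/16\le1/8$ throughout $D\times D'$.

The cells that are not heavy have total mass at most $3pN=1/(2A)$. They contribute at most $1/2$ to $\int\rho_t(x,y)P_t(dx)=1$, so $\rho_t(x,y)\ge1/2$ for some $x$ in a heavy cell. The maximal score is then at least $3/8$, which proves the third property.

From now on, fix a good pilot and assume $\|a\|_\infty,\|b\|_\infty\le1$. Assume also that $\epsilon=A/\sqrt{\gamma m}\le p/(100A^2)$. No constant below depends on $\gamma$ until we choose it in Part 3.

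**Part 2: the expected update.** For a message $\sigma=(f,\omega)$, define the Hilbert seminorm

$$|\sigma|^2=\sum_Df(D)^2+\sum_D\omega(D)^2+\|\omega(\varphi)\|^2.$$

The update (9) is linear in the coordinates appearing here and depends on no other feature of $\sigma$. Let $M_t\sigma$ be its mean, and put $M_{t,j}=M_{t-1}\cdots M_j$, with $M_{j,j}$ the identity. The updated step function $f'$ is deterministic given $\sigma$. Define the quadratic form

$$Q_t(\sigma)=W_t(\omega(\varphi))+\frac1m\mathbb E\big(f(X_t)-f'(X_{t+1})\big)^2.$$

Start the expected updates at node $j$ from $(f_j,h_jP_j)$, where $\|f_j\|_\infty,\|h_j\|_\infty\le1$. By Lemma 2(a), the later messages have the form $(f_t,h_tP_t)$. The empirical sum in (9) has mean density $K_tf_t-f_{t+1}$. Hence $g_t=f_t+h_t$ satisfies

$$g_{t+1}=K_tg_t+e_t,\qquad\|e_t\|_\infty\le\epsilon\|h_t\|_1.$$

Let $D=\kappa_t(y)$, and let $\bar g_t(D)$ be the $P_t$-average of $g_t$ on $D$. By (7),

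$$|f_{t+1}(y)-\bar g_t(D)|\le\tfrac14\|h_t\|_1,\tag{14}$$

$$|\bar g_t(D)-K_tg_t(y)|\le\frac4p\int|g_t(x)-K_tg_t(y)|\,\rho_t(x,y)P_t(dx).$$

Integrating over $y$ gives

$$\|h_{t+1}\|_1\le\frac4pV_t(g_t)+\Big(\frac14+\epsilon\Big)\|h_t\|_1.$$

Put $H=\sum_{t=j}^L\|h_t\|_1$. By Lemma 1,

$$H\le1+\frac{24A^2}p(2+\epsilon H)+\Big(\frac14+\epsilon\Big)H\le C+\frac H2.$$

Thus $H\le C$, $\sum V_t(g_t)\le C$, and $\sum\|e_t\|_\infty\le C\epsilon$. Each $K_t$ is a contraction in supremum norm, so the $g_t$ are bounded by $C$. By (14), so are the $f_t$ and the $h_t$. Furthermore,

$$\mathbb E|f_t(X_t)-f_{t+1}(X_{t+1})|\le\|h_t\|_1+V_t(g_t)+\|e_t\|_\infty+\|h_{t+1}\|_1.$$

The right side sums to at most $C$. Boundedness turns these $L^1$ estimates into estimates of squared $L^2$ norms. With Lemma 2(c), we obtain

$$\sum_{t=j}^{L-1}Q_t(f_t,h_tP_t)\le\frac Cm,\qquad\|g_L-K_{L-1}\cdots K_jg_j\|_\infty\le C\epsilon.\tag{15}$$

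Now let $\sigma$ be an arbitrary message at a node $j<L$. By Lemma 2(c), $Q_j(\sigma)\le(2\gamma+C/m)|\sigma|^2$. By Lemma 2(a), $M_j\sigma=(f,hP_{j+1})$ with $\|f\|_\infty,\|h\|_\infty\le C|\sigma|$. Applying the preceding argument from node $j+1$ gives

$$\sum_{t=j}^{L-1}Q_t(M_{t,j}\sigma)\le(2\gamma+C/m)|\sigma|^2.\tag{16}$$

It also shows that the step function and the density of $M_{L,j}\sigma$ are bounded by $C|\sigma|$.

**Part 3: the noise.** Let $\sigma_t$ be the random messages. Write $\sigma_0=\bar\sigma+\xi_0$ with $\bar\sigma=(0,aP_0)$, and $\sigma_{t+1}=M_t\sigma_t+\xi_{t+1}$. The $\xi_t$ are martingale differences whose first component is zero, so we identify them with measures. By Lemma 2(b), for bounded Hilbert-valued $\psi$,

$$\mathbb E\|\xi_0(\psi)\|^2\le\frac{\|\psi\|_\infty^2}m,\qquad\mathbb E\|\xi_{t+1}(\psi)\|^2\le2(1+A)^2\|\psi\|_\infty^2\,\mathbb EQ_t(\sigma_t).\tag{17}$$

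Let $\Theta=\sum_{t<L}\mathbb EQ_t(\sigma_t)$ and $\Xi=\sum_{t\le L}\mathbb E|\xi_t|^2$, both of which are finite. Taking $\psi=(\varphi,(1_D)_D)$ in (17) gives $\Xi\le2/m+C\Theta$.

In the expansion

$$\sigma_t=M_{t,0}\bar\sigma+\sum_{j\le t}M_{t,j}\xi_j,\tag{18}$$

the cross terms of any fixed quadratic form have mean zero. Therefore (15) and (16) give

$$\Theta\le C/m+(2\gamma+C/m)\,\Xi.$$

Choose $\gamma$ small in terms of $A$. For $m$ above a constant, our assumption on $\epsilon$ holds, and the two inequalities imply $\Theta+\Xi\le C/m$.

Finally, let $U(f,\omega)=P_L(fb)+\omega(b)$. Since $K_{L-1}\cdots K_0a=\mathbb E[a(X_0)\mid X_L]$, (15) shows that $U(\sigma_L)$ has bias at most $C\epsilon\le C/\sqrt m$. By (18), its variance is at most $C\Xi+\mathbb E\,\xi_L(b)^2$, which is at most $C/m$ by (17). Replacing $P_L$ by $\hat P_L$ adds variance at most $\mathbb E\|f_L\|_2^2/m\le C(1+\Xi)/m$, again by (18). ∎

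## D Proof of Theorem 3

The events of Theorem 2 hold for all paths except with probability $Cne^{-cm}$. Condition on pilots for which they hold. The edge estimates in (10) are bounded and independent of $\hat\Gamma$. Theorems 1(a) and 2 therefore give

$$\sup_{x,z}\mathbb E|\hat\rho_v(x,z)-\rho_v(x,z)|\le Cm^{-1/4}.$$

The message from a leaf $v$ is $\mathsf m_v(x)=\rho_v(x,y_v)$. At any other $v\in\mathcal S\setminus r$ it is $\mathsf m_v(x)=\int\rho_v(x,\cdot)\prod_w\mathsf m_w\,dP_v$, where $w$ ranges over the children of $v$ in $\mathcal S$. Since $Z_v=\int\prod_w\mathsf m_w\,dP_v$, we have $0\le\mathsf m_v\le AZ_v$ and $Z_v\le\prod_w(AZ_w)$. In particular all $Z_v$ are positive, and $R\ge2$.

Let $\hat{\mathsf m}_v$ be the estimated messages, and define

$$\eta_v=\sup_x\frac{\mathbb E|\hat{\mathsf m}_v(x)-\mathsf m_v(x)|}{AZ_v}\quad(v\ne r),\qquad\eta_r=\frac{\mathbb E\|\hat B-B\|}{Z_r}.$$

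Messages from different children are independent, so pointwise

$$\mathbb E\Big|\prod_w\hat{\mathsf m}_w-\prod_w\mathsf m_w\Big|\le\prod_w(AZ_w)\cdot\Big(\prod_w(1+\eta_w)-1\Big).$$

In the formula for $\hat{\mathsf m}_v$, replace the incoming product, then $\hat\rho_v$, then $\hat P_v$ by the true quantities. With $\delta=Cm^{-1/4}$, this gives $\eta_v\le\delta$ at leaves, and otherwise

$$\eta_v\le\frac R2\Big(\prod_w(1+\eta_w)-1+\delta\Big).$$

The same bound holds at the root, with $\varphi$ in place of $\rho_v$. When $\sum_w\eta_w\le1$, the right side is at most $R(\sum_w\eta_w+\delta)$.

We may assume $2\delta\sum_{\mathcal S}R^{b_v}\le1$, as the theorem is otherwise trivial. Induction from the leaves then gives

$$\eta_v\le\delta\sum_uR^{b_u-b_v+1\{u\notin\mathcal L\}}\le2\delta\sum_uR^{b_u-b_v},$$

where $u$ ranges over $v$ and its descendants in $\mathcal S$. The second inequality charges the term of each non-leaf to one of its children.

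It remains to compare $Z_r$ with $\|B\|$. For a neighbor $s$ of $r$, the function $\int\rho_{rs}(\cdot,x)P_s(dx)$ has RKHS norm at most $A$ and equals one on the support of $P_r$. Its inner product with $B$ is $Z_r$, so $\|B\|\ge Z_r/A$. ∎

## E Proof of Theorem 4

The loss is at most 2. We may therefore assume $\ell^2\le m$ and condition on the pilots as before. Put $\delta=(\ell/m^2)^{1/3}$.

**Part 1: skeleton edges.** The quantity $\chi(a,b)$ lies between $(\sqrt{a+\tau}-\sqrt{b+\tau})^2$ and twice this value. Hence $\chi$ satisfies the triangle inequality up to a factor 4. For random variables $F,F',H\in[0,A]$, Cauchy–Schwarz gives

$$\big(\mathbb E[(F-F')H]\big)^2\le\mathbb E[\chi(F,F')H]\;\mathbb E[(F+F'+2\tau)H],$$

and so $\chi(\mathbb E[FH],\mathbb E[F'H])\le A^2\,\mathbb E\chi(F,F')$.

Apply this at each end of the path in (10). By Theorem 1(c), the function $\Gamma(\hat\rho'(x,\cdot),\hat\rho''(\cdot,z))$ is within $C\delta$ of $\rho_v$ in expected $\mathcal D$, and clipping can only reduce this divergence. Since $\chi(a,b)\le\ell(a-b)^2$, Theorem 2 shows that replacing $\Gamma$ by $\hat\Gamma$ costs at most $C\ell/m\le C\delta$. Thus $\mathbb E\mathcal D(\hat\rho_v,\rho_v)\le C\delta$ for every $v$.

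**Part 2: exact normalization.** Let $N_v(x)=\int\hat\rho_v(x,z)P_v(dz)$ and $p_v=\hat\rho_v/\max\{N_v,1/2\}$. Then $p_v\le2A$ and $\int p_v\,dP_v\le1$. We also have

$$(N_v-1)^2\le(A+3)\int\chi(\hat\rho_v,\rho_v)\,dP_v,$$

$$\chi(p_v,\hat\rho_v)\le4A(N_v-1)^2,\qquad1-\int p_v\,dP_v\le4(N_v-1)^2.$$

The first bound is Cauchy–Schwarz. The last holds because its left side vanishes unless $N_v<1/2$. In Lemma 3 we therefore have $\mathbb ES\le C\ell\delta=C(\ell^2/m)^{2/3}$.

We measure errors in $B$ and $Z$ by their expected $L^1$ norms over $y\sim\prod_{v\in\mathcal L}P_v$. By Lemma 3, replacing every $\rho_v$ in (2) by $p_v$ costs at most $C(\ell^2/m)^{1/3}$.

**Part 3: empirical averages.** Replace $P_v$ by $\hat P_v$ at the nodes of $\mathcal S\setminus\mathcal L$, one at a time. With the other variables fixed, the product of the factors involving $x_v$ has norm at most $(2A)^d$. Its sampling error thus has mean at most $(2A)^d/\sqrt m$. The remaining factors have expected integral at most one. Indeed, the empirical laws are independent and unbiased, and we can integrate from the leaves upward. The total cost is at most $2\ell(2A)^d/\sqrt m$.

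Next write $\hat p_v=(1+\varepsilon_v)p_v$, where $|\varepsilon_v(x)|\le2|\hat N_v(x)-N_v(x)|$. Given all other batches, the $\varepsilon_v$ are independent and satisfy $\mathbb E|\varepsilon_v(x)|\le2A/\sqrt m$. Replacing every $p_v$ by $\hat p_v$ therefore costs at most

$$(1+2A/\sqrt m)^{2\ell}-1\le C\ell/\sqrt m.$$

Let $B'$ and $Z'$ be the resulting estimates, so that $B'=Z'\hat\beta$ and $\|\hat\beta\|\le1$. Then

$$Z\|\hat\beta-\beta\|\le\|B'-B\|+|Z'-Z|.$$

The evidence has density $Z$ with respect to $\prod_{v\in\mathcal L}P_v$. Integrating, and using $\ell/\sqrt m\le(\ell^2/m)^{1/3}$, completes the proof. ∎

## F Proof of Theorem 5

On $\{\pm1\}^2\times\mathbb N$, take

$$k\big((s,u,j),(s',u',j')\big)=\tfrac12\,1\{s=s',u=u'\}\,(1+1\{j=j'\}).$$

For (a) and (b), all unobserved nodes equal $(S,U,1)$, where $S$ and $U$ are independent uniform signs. These four states have orthonormal features, so $\beta$ is the vector of their posterior probabilities. Given $(S,U)$, the leaves are independent. Leaf $v$ equals $(S_v,1,j_v)$, where $j_v$ is uniform on $\{1,\dots,J\}$, and $S_v=-S$ with probability $q(1+\alpha U\sigma_{v,j_v})$. Here $q=1/(4\ell)$, $0<\alpha\le1/2$, and $|\sigma_{v,j}|\le1$.

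We first verify (3). At an unobserved node, the kernel integral operator is $I/4$. An internal edge has $\|\rho\|_2=2$, and hence $\|G\|_2=32$. At a leaf, the operator is at least $I/(4J)$, and it multiplies functions of $S_v$ alone by $(1+1/J)/4$. A leaf edge has

$$\rho=1+(1-2q)ss'-2q\alpha\,ss'u\,\sigma_{v,j}.$$

Therefore

$$\|G\|_2\le16\sqrt2+32Jq\alpha\Big(\frac1J\sum_j\sigma_{v,j}^2\Big)^{1/2}.\tag{19}$$

Reversing one sign $\sigma_{v,j}\in\{\pm1\}$ changes the law of the data by Kullback–Leibler divergence at most $13mq\alpha^2/J$, by the upper bound on $\mathrm{kl}$ used for (13).

Call $y$ *special* if exactly one leaf $v$ has $S_v=-1$. Its likelihood given $(s,u)$ is $J^{-\ell}w(s,u)$. All flip probabilities lie in $[1/(8\ell),3/(8\ell)]$, so $w\le1/\ell$ and $w(1,\pm1)\ge5/(64\ell)$. Thus $y$ has probability at least $cJ^{-\ell}/\ell$, and each of the states $(1,\pm1)$ has posterior probability at least $5/256$. Reversing $\sigma_{v,j_v}\in\{\pm1\}$ changes the logarithm of their ratio by $2\log\frac{1+\alpha}{1-\alpha}\ge4\alpha$. It therefore moves $\beta(y)$ by at least $c\alpha$.

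**Part (a).** Take $\alpha=\frac12\min\{1,(\ell^2/m)^{1/3}\}$, $J=\lfloor1/(q\alpha)\rfloor$, and independent uniform signs $\sigma_{v,j}$. Then (19) is below 64, and the divergence is at most $26mq^2\alpha^3\le1/4$. For each special $y$, pair the models that differ only in $\sigma_{v,j_v}$. By Pinsker's inequality and Le Cam's two-point bound, every estimator has average error at least $c\alpha$ at $y$. There are $\ell J^\ell$ special values, each of probability at least $cJ^{-\ell}/\ell$ in every model. Summing proves (a).

**Part (b).** Here $\ell=1$. Take $J=\lceil\sqrt m\rceil$, $\alpha=1/(4\sqrt J)$, $\sigma_{v,1}=\pm1$, and all other $\sigma_{v,j}=0$. Again (19) is below 64, and the divergence is at most $1/4$. At $y=(-1,1,1)$ we have $Z=1$, $B=\beta$, and $\|B\|\le1$. The two-point bound gives risk at least $c\alpha\ge cm^{-1/4}$.

**Part (c).** Let every node be uniform on the four states $(s,u,1)$. Choose each edge independently and uniformly to be either the identity or the transposition of two fixed states. Both choices have $\|G\|_2=32$. With probability $1-(1-2^{-m})^{n-1}\ge c\min\{1,n2^{-m}\}$, the sample of some edge contains neither of these two states. Given such data, the parity of the number of transpositions is uniform. The evidence is one of the two states with probability $1/2$, and $\beta$ is then equally likely to be either of two orthonormal vectors. This proves (c).

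**Part (d).** Let $J$ be the largest integer with $J\lceil2J^2\log(16J)\rceil\le\ell$, so that $J\asymp(\ell/\log\ell)^{1/3}$. On $\{\pm1\}^{J+1}$, take

$$k(x,x')=\frac12+\frac{x_0x_0'}4+\frac1{4J}\sum_{i=1}^Jx_ix_i'.$$

At the root, let $x_1,\dots,x_J$ be uniform and $x_0=x_1x_2F(x_3,\dots,x_J)$, where $F$ is a uniformly random Boolean function. Each leaf equals $z(1,\dots,1)$ for a uniform sign $z$. It is assigned a coordinate $i\ge1$ and has ratio $1+x_iz/J$. The coordinates are assigned as evenly as possible.

The function $x_0$ is orthogonal to $1,x_1,\dots,x_J$. The integral operator at the root therefore multiplies $1$ by $1/2$ and $x_i$ by $1/(4J)$. At a leaf it is $I/2$. Thus (3) holds with $G=4+8x_iz$.

By Hoeffding's inequality, majority votes recover $x_1,\dots,x_J$ from the evidence with probability at least $15/16$. For every $F$, it follows that $\mathbb E|x_0-\mathbb E[x_0\mid X_{\mathcal L}]|\le4/16$.

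Suppose now that $\ell m\le2^{J-3}$, which holds in the stated range. With probability at least $1/2$, the test value of $(x_3,\dots,x_J)$ is absent from the data. In that case $x_0$ is a fair sign given the data and the evidence. Averaged over $F$, every prediction of $x_0$ thus has absolute error at least $1/2$, and so differs from $\mathbb E[x_0\mid X_{\mathcal L}]$ by at least $1/4$ in mean. The function $x_0$ has RKHS norm 2, so the average risk is at least $1/8$. ∎
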